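# STAIR: Near-Optimal Fairness via Agent-Awareness without Cluster Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft-clustered federated learning (FL) serves $E$ agents with $M$ shared models, and each agent predicts with its own weighted average of them. The FOCUS algorithm of Chu et al. (2022) uses such ensembles to keep the agents' excess risks close together, a criterion called fairness via agent-awareness (FAA). Its guarantees require well-separated clusters. We ask how fair these ensembles can be, in binary classification error, when the local distributions are arbitrary.

We prove that as $M/E\to\alpha$, the best worst-case FAA converges to a limit $\varphi(\alpha)$. This limit is the least training error of a perceptron on random labels when its inputs can be designed freely. It is zero exactly when $\alpha\ge 1/2$. Our main result is a quadratic law below this threshold:
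$$(1-o(1))\,\frac{\delta^2}{\ln(1/\delta)}\le\varphi\Big(\frac12-\delta\Big)\le(1+o(1))\,\delta^2\qquad(\delta\to0).$$
Gaussian inputs, by comparison, incur error at least of order $\delta/\ln(1/\delta)$. The upper bound comes from staircase ensembles (STAIR), which we analyze through first-passage percolation. They give every agent excess risk at most $\frac12-\sqrt{\alpha(1-\alpha)}+o(1)$. We also prove that the training step of FOCUS cannot attain these guarantees, whatever soft labels it finds.

## 1 Introduction

The agents of a federation may disagree about how an input should be labeled, and a single global model then serves some of them much better than others. Chu et al. (2022) measure this inequality by FAA, the largest difference between the excess risks of two agents. Their algorithm FOCUS reduces it by training $M$ models $h_1,\dots,h_M$ and soft labels $\pi_{em}$. Agent $e$ then predicts with the ensemble $\sum_m\pi_{em}h_m$.

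In their analysis the agents form separated clusters and the soft labels converge to hard ones. The ensemble therefore plays no role in the limiting guarantees. It could matter when there are no clusters, which leads to our question: *How many models does ensemble inference need in order to be fair to every federation, and how quickly is fairness lost when there are too few?*

Hard clustering needs essentially one model per agent, because two agents with unrelated labels cannot share a classifier. Ensembles can do better, since only the sign of each agent's score has to be right. The classical capacity of a perceptron, two labels per dimension (Cover, 1965), suggests that $E/2$ models should suffice. It does not say what can be achieved with fewer.

We show that very little is lost below this threshold. A shortage of $\delta E$ models costs each agent only about $\delta^2$ in excess risk, and the exponent is optimal. For example, in a large federation, $0.45E$ models bring every agent within about $0.25\%$ of its Bayes error.

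**Technical contributions.**

- We characterize the limiting worst-case FAA exactly as a geometric quantity $\varphi(\alpha)$. Ensemble weights drawn without seeing the data attain it for all agents simultaneously (Theorem 4.1).
- We prove $\varphi(\alpha)\le\frac12-\sqrt{\alpha(1-\alpha)}$ for $\alpha\le 1/2$. Near the threshold this matches a counting bound up to one logarithmic factor, which we leave open (Theorem 4.2).
- We prove that FOCUS has worst-case FAA at least $7/64$ below the threshold, and needs $(1-o(1))E$ models for its FAA to vanish (Theorem 4.3).

## 2 Related work

**Fair and Clustered Federated Learning.** Mohri et al. (2019) minimize the largest risk among the agents, and Agarwal & Zhang (2022) minimize the largest excess risk over a family of distributions. Clustered methods assume hard clusters (Ghosh et al., 2020; Chu et al., 2022) or mixtures of a few common distributions (Marfoq et al., 2021). Without such assumptions, Guo et al. (2026) let each agent select one of $M$ models. They bound the average approximation error by $1-M/E$ times a heterogeneity constant. We bound the error of every agent, and our bound already vanishes at $M/E=1/2$.

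**Capacity of Linear Classifiers.** Cover (1965) and Wendel (1962) counted the labelings that a linear classifier can realize. The constant $1/2$ comes from this count, and we do not claim it as new. It also appears in the sign-rank bound of Alon et al. (1985). Grivas et al. (2024) study the labelings available to low-rank output layers. Alman & Williams (2017) study how many entries of a matrix must change to lower its sign rank.

The closest work on errors beyond capacity is by Gardner & Derrida (1988), who predicted the minimal training error for random inputs. Stojnic (2013) proved that their formula is a lower bound for Gaussian inputs. That bound is nearly linear in $\delta$. To our knowledge, no inputs with error $O(\delta^{1+c})$, $c>0$, were known.

**Staircase Matrices and Percolation.** Our matrices realize unions of oriented matroids in the sense of Lawrence & Weinberg (1981). The description of their sign patterns by monotone paths appears in Ramírez Alfonsín (2001). We search these paths by a Viterbi recursion and identify its cost with the percolation model solved by Seppäläinen (1998).

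## 3 Fair Ensembles on Arbitrarily Heterogeneous Data

We first define worst-case FAA and its geometric counterpart, and then describe STAIR.

### 3.1 Worst-Case Fairness via Agent-Awareness

A *federation* consists of distributions $\mathcal P_1,\dots,\mathcal P_E$ on $\mathcal X\times\{\pm1\}$. We assume only that their input marginals are atomless. This can always be arranged by appending a uniform random seed to the input.

A *model* is any measurable $h_m:\mathcal X\to[-1,1]$, where $(1+h_m(x))/2$ is the predicted probability of the label $+1$. An *ensemble* consists of models $h=(h_1,\dots,h_M)$ and a row-stochastic matrix $\Pi\in\mathbb R^{E\times M}$. Agent $e$ predicts $\operatorname{sgn}((\Pi h(x))_e)$, with $\operatorname{sgn}(0)=+1$. Its excess risk $\mathcal E_e$ is its misclassification probability minus the Bayes error of $\mathcal P_e$. Following Chu et al. (2022),
$$\mathrm{FAA}(\Pi,h)=\max_{e,e'}|\mathcal E_e-\mathcal E_{e'}|.$$

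**Definition 3.1 (Worst-case FAA).** With suprema over all federations of $E$ agents and infima over all ensembles of $M$ models, let
$$\Phi(E,M)=\sup\inf\,\mathrm{FAA}(\Pi,h),\qquad \Psi(E,M)=\sup\inf\,\max_e\mathcal E_e .$$

Excess risks are nonnegative, so $\Phi\le\Psi$. We prove upper bounds on $\Psi$ and lower bounds on $\Phi$. In particular, our fairness guarantees never rely on making everyone equally badly off.

**Definition 3.2 (Error on random labels).** For $B\in\mathbb R^{b\times r}$ with no zero row, let $T(B)$ be the set of patterns $\operatorname{sgn}(Bg)$, over all $g$ such that $Bg$ has no zero entry. With $Y$ uniform on $\{\pm1\}^b$ and $d_H$ the Hamming distance, let
$$\rho(B)=\frac1b\,\mathbb E\min_{z\in T(B)}d_H(Y,z),\qquad \varphi(\alpha)=\inf\{\rho(B): r/b<\alpha\}.$$
The infimum is over matrices of all sizes.

Thus $\rho(B)$ is the expected minimal training error of a linear classifier whose inputs are the rows of $B$ and whose labels are random.

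### 3.2 Fair Federated Learning via Staircase Ensembles (STAIR)

**Method Overview.** STAIR compresses classifiers $f_1,\dots,f_E:\mathcal X\to\{\pm1\}$ into an ensemble. They may be the Bayes classifiers or any trained ones. Its parameters are a base matrix $B\in\mathbb R^{b\times r}$ and a number of shifts $J$.

A small $\rho(B)$ controls only an average over agents, and only for random labels. STAIR gives each block of agents $J$ independently scrambled copies of $B$, which spreads the errors evenly for any labels. Neighboring blocks share their models, so the copies cost only $r(J-1)$ additional models in total.

**Weights.** Split the agents into $I=\lceil E/b\rceil$ blocks of size $b$, padding with dummy agents for which $f_e\equiv1$. Let $K=I+J-1$. Draw independent uniform $b\times b$ signed permutation matrices $U_{ik}$. For a sufficiently large $q$, form the block matrix
$$A=\big(q^{2ik}\,U_{ik}B\big)_{i\in[I],\,k\in[K]}.\tag{1}$$
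Lemma A.1 converts $A$ into a row-stochastic $\Pi$ with one more column.

**Models.** Each input $x$ has a shift $j(x)\in\{0,\dots,J-1\}$, which acts as a uniform random seed. Block $i$ uses column group $k=i+j(x)$ and selects a pattern of $T(U_{ik}B)$ nearest to its labels $f_e(x)$. The scaling in (1) allows all the selected patterns to be realized together by one vector $h(x)$.

**Inference.** Each agent averages the model outputs with its row of $\Pi$, exactly as in FOCUS.

**Base matrix.** The quadratic law uses the same scaling a second time. We take $B_{tk}=q^{2tk}S_{tk}$, where the $S_{tk}$ are independent random signs and $q$ is a separate large constant.

## 4 Theoretical Analysis of STAIR

We first show that STAIR is asymptotically optimal as the base matrix varies, and bound the optimal value. We then compare it with FOCUS. Complete proofs are in the appendices.

### 4.1 Optimality Analysis

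Our lower bounds use the *independent federation*. Let $n=E-1$, and let all inputs be uniform on $[0,1]$. Agent $e\le n$ labels $x$ by its $e$-th binary digit, written $Y_e(x)\in\{\pm1\}$. The labels of agent $E$ are fair coin flips independent of $x$. This last agent has excess risk zero under every predictor, so FAA equals the largest error among the first $n$ agents.

**Theorem 4.1.**

*(a) Fix a federation, classifiers $f_e$, a base matrix $B\in\mathbb R^{b\times r}$ and $J\ge1$. STAIR uses $r(\lceil E/b\rceil+J-1)+1$ models. With probability at least $1-1/E$ over its weights,*
$$\mathcal P_e\big(\operatorname{sgn}((\Pi h(x))_e)\ne f_e(x)\big)\le\rho(B)+\sqrt{\frac{\ln E}{J}}\qquad\text{for all }e\in[E].$$

*(b) The function $\varphi$ is convex and continuous. If $E\to\infty$ and $M/E\to\alpha\in(0,1)$, then*
$$\lim\Phi(E,M)=\lim\Psi(E,M)=\varphi(\alpha).$$

*Proof sketch.* Under each shift, an agent's expected disagreement with $f_e$ is exactly $\rho(B)$. Different shifts use independent copies of $B$, so their average concentrates. Conversely, on the independent federation the first $n$ rows of $\Pi$ must fit random labels. See Appendix A.2. ∎

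**Remarks.** Independent labels are therefore asymptotically the worst case. Allowing correlated labels, arbitrary label noise and different input distributions adds nothing to the limit.

Let $H$ be the binary entropy in bits, with inverse $H^{-1}:[0,1]\to[0,1/2]$.

**Theorem 4.2.** *For $0<\alpha\le1/2$,*
$$H^{-1}\big(1-H(\alpha)\big)\le\varphi(\alpha)\le\frac12-\sqrt{\alpha(1-\alpha)}.\tag{2}$$
*In particular, $\varphi(\alpha)=0$ if and only if $\alpha\ge1/2$, and as $\delta\downarrow0$,*
$$(1-o(1))\,\frac{\delta^2}{\ln(1/\delta)}\le\varphi\Big(\frac12-\delta\Big)\le(1+o(1))\,\delta^2 .$$

*Proof sketch.* The lower bound is the standard covering argument. For the upper bound, a staircase matrix lets us scan the agents in order while moving monotonically through the columns. Staying in a column labels the next agent correctly with probability $1/2$. Moving to a new column always labels it correctly. Minimizing the errors is then a directed first-passage problem with a known limit. See Appendix A.3. ∎

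**Remarks.** The exponent 2 has a simple informal explanation. An error-free scan of $\ell$ agents uses about $\ell/2$ columns, with fluctuations of order $\sqrt\ell$. One deliberate error shifts the later agents onto different columns and so redraws their signs. A well-placed error can therefore save order $\sqrt\ell$ columns. Taking $\ell\approx\delta^{-2}$ gives a saving of order $\delta$ per agent at error rate $\delta^2$.

For Gaussian $B$, the asymptotic error is at least
$$\varepsilon_G(\alpha)=\int_s^\infty d\gamma(z),\qquad\text{where }\int_0^s z^2\,d\gamma(z)=\alpha\tag{3}$$
and $\gamma$ is the standard Gaussian measure (Gardner & Derrida, 1988; Stojnic, 2013). At $\alpha=1/2-\delta$ this is $(1+o(1))\,\delta/(2\ln(1/\delta))$. All inputs in general position have the same capacity, but Theorem 4.2 shows that their errors beyond capacity can have different exponents.

### 4.2 Fairness Analysis of FOCUS

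The M step of FOCUS fits each model to a weighted mixture of the agents' data. Consider this step at the population level, with unrestricted models and with cross-entropy or squared loss. Its minimizer is the conditional mean of the label under the mixture. On the independent federation this gives
$$h(x)=WY(x)\qquad\text{for some }W\in\mathbb R^{M\times n},\tag{4}$$
where $Y=(Y_1,\dots,Y_n)$. This holds after every round and for every initialization.

**Theorem 4.3.** *Consider the independent federation with $M<n$, any row-stochastic $\Pi$, and any models of the form (4).*

*(a) If $M<n/2$, then $\mathrm{FAA}(\Pi,h)\ge7/64$.*

*(b) In all cases, $\mathrm{FAA}(\Pi,h)\ge\frac1{144}\cdot16^{-n/(n-M)}$.*

*Proof sketch.* The scores are a linear image of $Y$ under a matrix of rank at most $M$. In some row of this matrix, the off-diagonal entries outvote the diagonal one with the stated probability. See Appendix B. ∎

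**Remarks.** By (b), vanishing worst-case FAA requires $(1-o(1))E$ models with FOCUS, whereas $E/2$ suffice for its inference rule. By (a) and (2), STAIR with $E/5$ models has asymptotic worst-case FAA at most $1/10$, which is lower than that of FOCUS with any $M<n/2$. Hard clustering with $M<n$ has FAA at least $1/4$, because two agents who disagree half the time must share a model. None of this contradicts Chu et al. (2022), whose separability assumption excludes this federation.

The use of classification error is essential. On the independent federation, the first $n$ scores $v(x)$ lie in a fixed subspace of dimension at most $M$, so $\mathbb E\|Y-v\|_2^2\ge n-M$. Pinsker's inequality gives $-\ln\frac{1+Y_ev_e}{2}\ge\frac12(Y_e-v_e)^2$. Hence every ensemble leaves some agent with cross-entropy excess risk at least $\frac12(1-M/n)$.

## 5 Numerical Comparison

Table 1 evaluates the bounds above in the limit $E\to\infty$. Its entries are rounded values of formulas; we ran no training experiments.

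**Table 1.** Bounds on worst-case FAA, together with the error of Gaussian matrices on random labels.

| $\alpha=M/E$ | 0.30 | 0.40 | 0.45 | 0.49 |
|---|---|---|---|---|
| Hard clustering, at least | 0.25 | 0.25 | 0.25 | 0.25 |
| FOCUS, at least | 0.109 | 0.109 | 0.109 | 0.109 |
| Gaussian matrices (3), at least | 0.043 | 0.016 | 0.0062 | 0.00085 |
| **STAIR, at most** | **0.042** | **0.010** | **0.0025** | **0.00010** |
| Every ensemble, at least | 0.016 | 0.0029 | 0.00059 | 0.000017 |

## 6 Conclusion

We characterized the worst-case FAA of ensemble inference without cluster assumptions. It vanishes at half a model per agent and grows with exponent 2 below that point. Whether the true order is $\delta^2$, $\delta^2/\ln(1/\delta)$ or something in between remains open.

These results describe what ensembles can represent. They count models and not parameters, and the staircase weights require high numerical precision. Finding a practical training rule that approaches them is a further open problem.

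## A Optimality Proofs

### A.1 Key Lemmas

We state three lemmas and defer their proofs to Appendix A.4. The first shows that requiring convex weights costs only one model.

**Lemma A.1.** *Let $A\in\mathbb R^{E\times N}$ have no zero row. There is a row-stochastic $\Pi\in\mathbb R^{E\times(N+1)}$ such that every $z\in T(A)$ equals $\operatorname{sgn}(\Pi v(z))$ for some $v(z)\in[-1,1]^{N+1}$.*

The second shows that a staircase matrix realizes every monotone assignment of row blocks to column groups.

**Lemma A.2.** *Let $B_{ik}\in\mathbb R^{b\times r}$, for $i\in[I]$ and $k\in[K]$, have no zero rows, and let $G\subset\mathbb R^r$ be finite. For all sufficiently large $q$, the block matrix $A=(q^{2ik}B_{ik})$ has the following property.*

*Let $\kappa:[I]\to[K]$ be nondecreasing, and let $g_1,\dots,g_K\in G$ be such that no vector $B_{i,\kappa(i)}\,g_{\kappa(i)}$ has a zero entry. Then the pattern whose $i$-th block is $\operatorname{sgn}(B_{i,\kappa(i)}\,g_{\kappa(i)})$ belongs to $T(A)$.*

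For the third, give the horizontal edges of $\mathbb Z_{\ge0}^2$ independent Bernoulli$(1/2)$ weights and the vertical edges weight zero. Let $F(u,v)$ be the least weight of an up-right path from $(0,0)$ to $(u,v)$.

**Lemma A.3.** *For integers $b>d\ge0$, there is $B\in\mathbb R^{b\times(d+1)}$ with no zero row such that $\rho(B)\le\mathbb E\,F(b-d,d)/b$.*

We also use three published results.

- **Limit shape** (Seppäläinen, 1998). For $s\ge t>0$, almost surely,
$$\frac1NF(\lfloor Ns\rfloor,\lfloor Nt\rfloor)\to\frac12\big(\sqrt s-\sqrt t\big)^2.\tag{5}$$
The left side is bounded, so its expectation has the same limit.
- **Counting patterns** (Cover, 1965). For $B\in\mathbb R^{b\times r}$, we have $|T(B)|\le2\sum_{k<r}\binom{b-1}{k}$.
- **Lyapunov's convexity theorem.** Given finitely many finite atomless measures on $\mathcal X$ and an integer $J\ge1$, there is a measurable partition of $\mathcal X$ into $J$ sets, each carrying a fraction $1/J$ of every measure.

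### A.2 Completing the Proof of Theorem 4.1

*Proof of (a).* For each $w\in\{\pm1\}^b$, fix $g(w)\in\mathbb R^r$ such that $Bg(w)$ has no zero entry and $\operatorname{sgn}(Bg(w))$ is a point of $T(B)$ nearest to $w$. Let $G$ be the set of these vectors. Apply Lemma A.2 with $B_{ik}=U_{ik}B$. There are finitely many choices of the $U_{ik}$, so one $q$ works for all of them.

Fix a label vector $y$ with blocks $y^{(1)},\dots,y^{(I)}$, and a shift $j\in\{0,\dots,J-1\}$. Take $\kappa(i)=i+j$ and $g_{i+j}=g(U_{i,i+j}^{-1}y^{(i)})$, and choose the remaining $g_k\in G$ arbitrarily. The lemma gives a pattern $z^j(y)\in T(A)$ whose $i$-th block is
$$U\operatorname{sgn}\big(Bg(U^{-1}y^{(i)})\big),\qquad U=U_{i,i+j}.$$

Write $U=DP$, where $D$ is a uniform diagonal sign matrix and $P$ is an independent uniform permutation matrix. Conditionally on $P$, the vector $U^{-1}y^{(i)}=P^{-1}Dy^{(i)}$ is uniform. Moreover, $P$ matches a given agent $e$ of block $i$ to a uniform row of $B$. Hence
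$$\Pr\nolimits_U\big(z^j_e(y)\ne y_e\big)=\rho(B)\qquad\text{for all }y,\ e,\ j.$$

Let $f(x)$ be the vector of all the $f_e(x)$, and define
$$X_{ej}=\sum_y\mathcal P_e\big(f(x)=y\big)\,\mathbf 1\big[z^j_e(y)\ne y_e\big].$$
This variable lies in $[0,1]$, has mean $\rho(B)$, and is a function of $U_{i,i+j}$ alone. For fixed $e$, the variables $X_{e0},\dots,X_{e,J-1}$ are therefore independent. Hoeffding's inequality gives
$$\Pr\Big(\frac1J\sum_jX_{ej}>\rho(B)+\sqrt{\frac{\ln E}{J}}\Big)\le E^{-2}.\tag{6}$$

Apply Lyapunov's theorem to the input marginals of the $\mathcal P_e$ restricted to the sets $\{f=y\}$. We obtain a measurable $j(x)$ with
$$\mathcal P_e\big(f(x)=y,\ j(x)=j\big)=\frac1J\,\mathcal P_e\big(f(x)=y\big)\qquad\text{for all }e,\ y,\ j.$$

Take $\Pi$ and $v(\cdot)$ from Lemma A.1, discard the dummy rows, and set $h(x)=v\big(z^{j(x)}(f(x))\big)$. This defines $rK+1$ measurable models. Agent $e$ disagrees with $f_e$ with probability exactly $\frac1J\sum_jX_{ej}$. A union bound over (6) finishes the proof. ∎

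*Proof of (b).* **Continuity.** Let $B_1$ and $B_2$ have sizes $b_1\times r_1$ and $b_2\times r_2$. Form the block-diagonal matrix with $b_2$ copies of $B_1$ and $b_1$ copies of $B_2$. Its ratio of columns to rows is $\frac12(r_1/b_1+r_2/b_2)$. Its pattern set is a product, so its error is $\frac12(\rho(B_1)+\rho(B_2))$. Thus $\varphi$ is midpoint convex on $(0,\infty)$. Being bounded, it is convex and continuous.

**Upper bound.** Fix $B$ with $r/b<\alpha$. Apply (a) to Bayes classifiers $f_e$, with $J=\lceil\sqrt E\rceil$. This uses $(r/b)E+O(\sqrt E)$ models, which is at most $M$ for large $E$. Any remaining models receive weight zero.

The excess risk of a classifier is at most its probability of disagreeing with a Bayes classifier. The bound in (a) does not depend on the federation, so $\limsup\Psi\le\rho(B)$. Taking the infimum over $B$ gives $\limsup\Psi\le\varphi(\alpha)$.

**Lower bound.** Take any ensemble on the independent federation, and let $\Pi'$ consist of the first $n$ rows of $\Pi$. Since $\Pi'\mathbf 1=\mathbf 1$, adding a small positive multiple of $\mathbf 1$ to $h(x)$ removes all zero scores and changes no prediction. Therefore $\operatorname{sgn}(\Pi'h(x))\in T(\Pi')$ for every $x$.

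The vector $Y(x)$ is uniform, so the average error of these $n$ agents is at least $\rho(\Pi')$. For any $\alpha'>\alpha$ and all large $E$, it follows that
$$\mathrm{FAA}(\Pi,h)\ge\rho(\Pi')\ge\varphi(\alpha').$$
Continuity gives $\liminf\Phi\ge\varphi(\alpha)$. Together with $\Phi\le\Psi$, this proves both limits. ∎

### A.3 Completing the Proof of Theorem 4.2

*Proof.* **Upper bound.** Fix $0<\beta<\alpha\le1/2$. Apply Lemma A.3 with $d=\lfloor\beta N\rfloor$ and $b=d+\lfloor(1-\beta)N\rfloor$. For large $N$ we have $(d+1)/b<\alpha$. By (5),
$$\varphi(\alpha)\le\frac12\big(\sqrt{1-\beta}-\sqrt\beta\big)^2=\frac12-\sqrt{\beta(1-\beta)}.$$
Now let $\beta\uparrow\alpha$. Since $\varphi$ is nonincreasing and $\varphi(1/2)=0$, it vanishes for all $\alpha\ge1/2$.

**Lower bound.** If $r/b<\alpha\le1/2$, then
$$|T(B)|\le2\sum_{k<r}\binom{b-1}k\le\sum_{k\le r}\binom bk\le2^{bH(\alpha)}.$$
Let $Y$ be uniform and let $Z\in T(B)$ be a nearest pattern. The vector $Y$ is determined by $Z$ and the indicators $\mathbf 1[Y_t\ne Z_t]$. Subadditivity of entropy and concavity of $H$ give
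$$b\le\log_2|T(B)|+\sum_{t=1}^bH\big(\Pr(Y_t\ne Z_t)\big)\le bH(\alpha)+bH(\rho(B)).$$
Hence $\rho(B)\ge H^{-1}(1-H(\alpha))$, which is positive for $\alpha<1/2$.

**Asymptotics.** As $\delta,\varepsilon\downarrow0$,
$$\frac12-\sqrt{\frac14-\delta^2}\sim\delta^2,\qquad 1-H\Big(\frac12-\delta\Big)\sim\frac{2\delta^2}{\ln2},\qquad H(\varepsilon)\sim\frac{\varepsilon\ln(1/\varepsilon)}{\ln2}.$$
The last two relations give $H^{-1}(1-H(\frac12-\delta))\sim\delta^2/\ln(1/\delta)$. ∎

### A.4 Deferred Proofs of Key Lemmas

**Lemma A.1.**

*Proof.* Let $\tilde A=[A,\,-A\mathbf 1]$, so that $\tilde A\mathbf 1=0$. For small $c>0$, the matrix
$$\Pi=\frac{1}{N+1}\mathbf 1\mathbf 1^\top+c\tilde A$$
is row-stochastic. Let $z=\operatorname{sgn}(Ag)\in T(A)$. Put $\tilde g=(g,0)$, let $\mu$ be the mean of its entries, and set $v=\lambda(\tilde g-\mu\mathbf 1)$. For small $\lambda>0$, this vector lies in $[-1,1]^{N+1}$. Since $\mathbf 1^\top v=0$, we have $\Pi v=c\lambda Ag$, whose sign is $z$. ∎

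**Lemma A.2.**

*Proof.* Let $n_k=|\{i:\kappa(i)<k\}|$ and $u_k=\sum_{l\le k}(2n_l+1)$. Let $g$ be the vector with blocks $q^{-u_k}g_k$. The $i$-th block of $Ag$ is
$$\sum_{k=1}^Kq^{2ik-u_k}B_{ik}g_k .$$

From $k-1$ to $k$, the exponent changes by $2(i-n_k)-1$. Because $\kappa$ is nondecreasing, $i>n_k$ holds exactly when $k\le\kappa(i)$. The change is therefore at least $1$ for $k\le\kappa(i)$, and at most $-1$ for $k>\kappa(i)$. So the exponent has a unique maximum at $k=\kappa(i)$.

After division by the largest power of $q$, the block converges to $B_{i,\kappa(i)}\,g_{\kappa(i)}$ as $q\to\infty$. This limit has no zero entry, so the signs agree for large $q$. There are finitely many choices of $i$, $\kappa$ and $(g_k)$, so one threshold for $q$ serves all of them. ∎

**Lemma A.3.**

*Proof.* Let $S$ be a matrix of independent uniform signs, with rows $1,\dots,b$ and columns indexed by $0,\dots,d$. Apply Lemma A.2 to its entries, viewed as $1\times1$ blocks, with $G=\{\pm1\}$. We obtain a matrix $B(S)$ whose patterns include
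$$z_t=\sigma_{\kappa(t)}\,S_{t,\kappa(t)}\qquad(t\in[b])\tag{7}$$
for every nondecreasing $\kappa:[b]\to\{0,\dots,d\}$ and all signs $\sigma_0,\dots,\sigma_d$.

**The recursion.** Fix $y\in\{\pm1\}^b$. For $0\le t\le b$ and $0\le k\le d$, we construct a *candidate* $(t,k)$. It consists of a nondecreasing map $[t]\to\{0,\dots,k\}$ and signs for the columns $0,\dots,k$. Let $C_t(k)$ be the number of its disagreements with $y_1,\dots,y_t$ under (7). Let $\sigma_{t,k}$ be the sign that it gives to column $k$.

For $t=0$, take the empty map and all signs $+1$, so that $C_0(k)=0$. For $t\ge1$, put
$$\xi_{t,k}=\mathbf 1\big[\sigma_{t-1,k}\,S_{t,k}\ne y_t\big].$$
Candidate $(t,k)$ is the better of the following two, with ties going to the first.

1. Extend candidate $(t-1,k)$ by sending row $t$ to column $k$. This adds $\xi_{t,k}$ errors.
2. If $k\ge1$, extend candidate $(t-1,k-1)$ by sending row $t$ to column $k$, and give this column the sign $y_tS_{t,k}$. No earlier row of that candidate uses column $k$, so this adds no error.

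With the convention $C_t(-1)=\infty$, we obtain
$$C_t(k)=\min\{C_{t-1}(k)+\xi_{t,k},\ C_{t-1}(k-1)\}.\tag{8}$$

**Independence.** By induction, all candidates at time $t-1$ are determined by the first $t-1$ rows of $S$. Given these rows, the signs $\sigma_{t-1,k}$ are fixed, while $S_{t,0},\dots,S_{t,d}$ are independent and uniform. So $\xi_{t,0},\dots,\xi_{t,d}$ are independent Bernoulli$(1/2)$ variables, independent of all earlier $\xi$'s. The whole array $(\xi_{t,k})$ is therefore i.i.d.

**Reduction to percolation.** Consider paths from $(0,0)$ to $(b,d)$ with two kinds of steps. A step $(t-1,k)\to(t,k)$ costs $\xi_{t,k}$, and a step $(t-1,k-1)\to(t,k)$ costs nothing. By (8), $C_b(d)$ is at most the cost of every such path.

The map $(t,k)\mapsto(t-k,k)$ sends these paths bijectively to the up-right paths from $(0,0)$ to $(b-d,d)$. Vertical edges are free, and distinct horizontal edges carry distinct variables $\xi_{t,k}$. Hence
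$$\mathbb E_S\min_{z\in T(B(S))}d_H(y,z)\le\mathbb E_S\,C_b(d)\le\mathbb E\,F(b-d,d).$$

This holds for every $y$. Averaging over $y$ gives $\mathbb E_S\,\rho(B(S))\le\mathbb E\,F(b-d,d)/b$, so some $S$ satisfies the claimed bound. ∎

## B Fairness Analysis

We prove Theorem 4.3. By (4), the scores of the first $n$ agents are $LY$, where $L=\Pi'W$ is an $n\times n$ matrix of rank at most $M$. It suffices to find one of these agents whose error is at least the stated bound.

### B.1 Proof of Theorem 4.3(a)

We use the following theorem of Hollom & Portier (2025). If $R=\sum_ia_iY_i$ with independent uniform signs $Y_i$, then $\Pr(|R|\ge\|a\|_2)\ge7/32$.

*Proof.* An agent whose row of $L$ is zero has error $1/2$, so assume there is none. Rescale each row to have unit norm. This changes neither the predictions nor the rank. The trace is at most the sum of the singular values, so
$$\operatorname{tr}L\le\sqrt M\,\|L\|_F=\sqrt{Mn}.$$
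Some $e$ therefore has $L_{ee}\le\sqrt{M/n}<1/\sqrt2$. In particular, $L_{ee}<s:=\sqrt{1-L_{ee}^2}$.

Now write $Y_e(LY)_e=L_{ee}+R$, where $R=\sum_{i\ne e}L_{ei}Y_eY_i$. The products $Y_eY_i$ are independent uniform signs, and their coefficient vector has norm $s$. By symmetry and the quoted theorem, $R\le-s$ with probability at least $7/64$. On this event $Y_e(LY)_e<0$, so agent $e$ errs. ∎

### B.2 Proof of Theorem 4.3(b)

*Proof.* **A short kernel vector.** Let $\beta=1-M/n$, and let $P$ be the orthogonal projection onto $\ker L$. Choose $e$ to maximize $P_{ee}$. Since $\operatorname{tr}P\ge n-M$, we have $P_{ee}\ge\beta$. Define $u_i=P_{ie}/P_{ee}$. From $|P_{ie}|\le\sqrt{P_{ii}P_{ee}}$ and $P^2=P$, we get
$$Lu=0,\qquad u_e=1,\qquad|u_i|\le1,\qquad\|u\|_2^2=1/P_{ee}\le1/\beta.$$

Let $a$ be row $e$ of $L$, so that $\langle a,u\rangle=0$. By the symmetry $Y\mapsto-Y$, the error of agent $e$ is at least
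$$\Pr\big(Y_e=-1,\ \langle a,Y\rangle\ge0\big)=\Pr\big(Y_e=1,\ \langle a,Y-u\rangle\le0\big).\tag{9}$$
We treat large and small coordinates separately, in the spirit of Montgomery-Smith (1990). Let $D=\{i:|u_i|>1/2\}$, which contains $e$.

**Large coordinates.** Let $G_1$ be the event that $Y_e=1$ and $a_iY_i=-|a_i|$ for all $i\in D\setminus\{e\}$. On this event, $\sum_{i\in D}a_i(Y_i-u_i)\le0$. Moreover,
$$\Pr(G_1)\ge2^{-|D|}\ge16^{-\sum_{i\in D}u_i^2}.$$

**Small coordinates.** Let $X=\sum_{i\notin D}a_i(Y_i-u_i)$ and $G_2=\{X\le0\}$. Let $Q$ be the measure with density $\prod_{i\notin D}(1+u_iY_i)$. Under $Q$, the variables $Y_i-u_i$ for $i\notin D$ are independent and centered, with variance $1-u_i^2$. Since $|u_i|\le1/2$, their fourth moments satisfy
$$(1-u_i^2)(1+3u_i^2)\le3(1-u_i^2)^2 .$$
Thus $\mathbb E_QX^4\le3(\mathbb E_QX^2)^2$.

If $X\equiv0$, then $Q(G_2)=1$. Otherwise, apply Cauchy–Schwarz to the identity $\mathbb E_Q[|X|\mathbf 1_{G_2}]=\frac12\mathbb E_Q|X|$, and then Hölder's inequality:
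$$Q(G_2)\ge\frac{(\mathbb E_Q|X|)^2}{4\,\mathbb E_QX^2}\ge\frac{(\mathbb E_QX^2)^2}{4\,\mathbb E_QX^4}\ge\frac1{12}.$$
Another application of Cauchy–Schwarz gives $Q(G_2)^2\le\Pr(G_2)\prod_{i\notin D}(1+u_i^2)$. Hence
$$\Pr(G_2)\ge\frac1{144}\,16^{-\sum_{i\notin D}u_i^2}.$$

**Combining the two.** The events $G_1$ and $G_2$ are independent, and together they imply the event on the right of (9). The error of agent $e$ is therefore at least
$$\frac1{144}\,16^{-\|u\|_2^2}\ge\frac1{144}\,16^{-n/(n-M)}.\qquad∎$$
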